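# Partial inverse min–max spanning tree problem with an optimality margin: a sharp complexity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partial inverse min–max spanning tree problem asks for a cheapest change of edge weights after which a given forest $F$ lies in some min–max spanning tree. For graphs with $n$ vertices and $m$ edges, Dong, Li and Yang solved it in $O(m\log m)$ time under the weighted bottleneck Hamming distance. Their solution may leave trees that do not contain $F$ equally good. We determine how far this guarantee can be improved by requiring all such trees to lose by a margin $\delta$. For integer data, margin 1 can still be obtained optimally in $O(m\log m)$ time, whereas every fixed integer margin $\delta\ge2$ is NP-hard, even when $F$ is one edge and the graph is planar with maximum degree three. For real data, we obtain margin $\delta/(n-|F|)$ at no more than the optimal cost of margin $\delta$. With $q\ge2$ distinct weights and no capacities, we obtain margin $\delta/(q-1)$. Unless P = NP, no polynomial-time algorithm exceeds $\delta/(q-1)$ for any $q\ge3$, or reaches $\delta/n^{1-\varepsilon}$, even at $2^n$ times the optimal cost. The problem is fixed-parameter tractable in $|F|$ plus the largest number of edge weights in an open interval of length $\delta$, but NP-hard when only one of these is bounded. We also prove that the partial inverse max+sum spanning tree problem is NP-hard under the same distance.

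**Keywords** Partial inverse problem · Min–max spanning tree · Weighted bottleneck Hamming distance · Optimality margin · Hardness of approximation

## 1 Introduction

In a partial inverse problem, we are given a combinatorial optimization problem and part of a solution. The weights are to be changed as little as possible so that this part extends to an optimal solution. Other optimal solutions are allowed, so a decision maker who optimizes the new weights need not use the prescribed part.

For a linear objective, an arbitrarily small perturbation breaks such ties. For a min–max objective it need not. Take a triangle with weights $0,1,1$, prescribe the edge of weight $0$, and attach a pendant edge of weight $2$. All three spanning trees are min–max, and they remain so under every small perturbation. It is therefore natural to ask that each tree omitting a prescribed edge be worse than the optimum by at least a given *margin* $\delta$.

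For the inverse min–max spanning tree problem, where a whole tree is prescribed, Yang and Zhang (2007) gave strongly polynomial algorithms under the weighted $l_1$- and $l_\infty$-norms, and Liu and Wang (2009) treated Hamming distances. Tayyebi and Sepasian (2020) solved the partial inverse problem (PIMMST) in polynomial time under the weighted $l_1$-norm. Dong et al. (2023) solved it in $O(m\log m)$ time under the weighted bottleneck Hamming distance, with or without capacities. Dong et al. (2026) studied the weighted sum Hamming distance. All these results concern margin zero.

For other spanning tree objectives under the weighted bottleneck Hamming distance, Li et al. (2019) solved the capacitated partial inverse problem for the sum objective in $O(m\log^2m)$ time. Guan et al. (2017) solved the inverse max+sum problem in strongly polynomial time when the sum-costs are modified. Dong et al. (2023) observed that little is known about the partial inverse versions of the min–max and max+sum problems.

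Strict optimality with integer weights has been studied for linear objectives by Ahmadian et al. (2018) and Bérczi et al. (2025). Hardness results for partial inverse problems with linear objectives include those of Lai and Orlin (2003) and Grüne et al. (2026). Buchheim et al. (2020) proved hardness for a bilevel spanning tree problem with a bottleneck follower, in which the leader chooses edges rather than weights. We know of no earlier result on PIMMST with a positive margin.

In this paper, we prove the following results under the weighted bottleneck Hamming distance. Here $q$ is the number of distinct original weights, and $R^*$ is the optimal cost of margin $\delta$.

| Setting | Attainable in $O(m\log m)$ time at cost at most $R^*$ | NP-hard to attain at cost at most $2^nR^*$ |
|---|---|---|
| Integer data | margin $\delta=1$ | any fixed integer margin $\delta\ge2$ |
| Fixed $q\ge3$, no capacities | margin $\delta/(q-1)$ | any margin above $\delta/(q-1)$ |
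| General | margin $\delta/(n-\lvert F\rvert)$ | margin $\delta/n^{1-\varepsilon}$, for fixed $0<\varepsilon<1$ |

The lower bounds hold with one prescribed edge in a simple planar graph of maximum degree three. By contrast, every margin is tractable for the sum objective (Remark 1).

Our reduction starts from the idea of encoding satisfiability by paths that avoid forbidden pairs (Gabow et al., 1976). We make the pairs part of a plane graph and then dualize. Planar duality was used for related packing problems by Yang (2014). The dual problem is close to partitioning a graph into two connected parts with prescribed terminals, which is NP-hard (van 't Hof et al., 2009), also in planar graphs (Gray et al., 2012). Our construction keeps the graph planar together with the edges that encode its constraints.

Section 2 defines the problem and characterizes the margin. Section 3 gives the algorithm, and Sect. 4 proves the lower bounds. Section 5 gives a fixed-parameter algorithm, and Sect. 6 concludes.

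## 2 Preliminary

Let $G=(V,E)$ be a connected loopless graph with $n$ vertices and $m$ edges, and let $F$ be a nonempty forest. Parallel edges are allowed unless a graph is called simple. We identify trees and forests with their edge sets.

For a weight vector $x$ and $X\subseteq E$, write $x(X)=\max_{e\in X}x(e)$. Let $\beta(x)$ be the minimum of $x(T)$ over all spanning trees $T$. It can be computed in linear time (Camerini, 1978). Since $F$ can be extended to a spanning tree with edges of any given spanning tree,

$$\min_{T\supseteq F}x(T)=\max\{x(F),\beta(x)\}.$$

The *margin* of $x$ is

$$\mu(x)=\min_{T\not\supseteq F}x(T)-\min_{T\supseteq F}x(T),$$

where $\min\emptyset=+\infty$. It is computable in polynomial time, by finding a min–max spanning tree of $G-f$ for each $f\in F$. Changing each weight by at most $\eta$ changes a finite margin by at most $2\eta$.

**Definition 1** Given $G$, $F$, a weight vector $w$, positive costs $c$ and a number $\delta\ge0$, the problem $\delta$-PIMMST is to find a weight vector $x$ such that

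1. $\mu(x)\ge\delta$;
2. the cost $\max\{c(e):x(e)\ne w(e)\}$ is minimum, where $x=w$ has cost $0$.

In the *capacitated* problem we also require $w-l\le x\le w+u$ for given nonnegative vectors $l,u$. The uncapacitated problem has $l=u=\infty$.

The case $\delta=0$ is PIMMST. For $\delta>0$, the first condition says that every spanning tree of weight less than $\beta(x)+\delta$ contains $F$.

Let $T\supseteq F$ be a spanning tree. An edge $e\notin T$ is a *rival* of $T$ if $T-f+e$ is a spanning tree for some $f\in F$. Equivalently, $e$ lies in the fundamental cut of an edge of $F$, or the path in $T$ between the ends of $e$ contains an edge of $F$.

**Lemma 1** *Let $\delta>0$.*

1. *If $T\supseteq F$ is a spanning tree and $x(e)\ge x(T)+\delta$ for every rival $e$, then $\mu(x)\ge\delta$.*
2. *If $\mu(x)\ge\delta$ and $T$ is a lightest spanning tree containing $F$, then $x(e)\ge x(T)+\delta$ for every rival $e$.*

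**Proof** A spanning tree that omits $f\in F$ contains another edge of the fundamental cut of $f$ in $T$. That edge is a rival, which proves (1). For (2), let $T-f+e$ be a spanning tree with $f\in F$ and $e\notin T$. Its weight is at least $x(T)+\delta>x(T)$, so its heaviest edge is $e$. □

For a budget $R\ge0$, define

$$(a(e),b(e))=\begin{cases}(w(e)-l(e),\;w(e)+u(e)),&c(e)\le R,\\(w(e),\;w(e)),&\text{otherwise.}\end{cases}$$

A real vector $x$ respects the capacities and has cost at most $R$ exactly when $a\le x\le b$. We call such a vector *$R$-admissible*.

**Lemma 2** *Let $\delta>0$. An $R$-admissible vector of margin at least $\delta$ exists if and only if there are a real number $r$ and a spanning tree $T\supseteq F$ with*

$$a(T)\le r\qquad\text{and}\qquad b(e)\ge r+\delta\ \text{ for every rival }e.\tag{1}$$

*In that case, one such vector is*

$$x(e)=\begin{cases}\min\{w(e),r\},&e\in T,\\\max\{w(e),r+\delta\},&e\text{ is a rival of }T,\\w(e),&\text{otherwise.}\end{cases}\tag{2}$$

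**Proof** For necessity, apply Lemma 1(2) and put $r=x(T)$. For sufficiency, (1) and $a\le w\le b$ show that the vector (2) is $R$-admissible. Lemma 1(1) gives its margin. □

Dong et al. (2023, Theorem 1) showed that for $\delta=0$ no weight outside $F$ needs to decrease. This fails for positive margins. In the example of Sect. 1, if only the pendant edge is cheap, then the cheapest way to obtain margin 1 is to lower that edge.

**Remark 1** If trees are weighted by sums, then $x$ has margin at least $\delta>0$ exactly when $F$ lies in a minimum spanning tree for $x+\delta\mathbf 1_F$. Indeed, if the margin is at least $\delta$, no single exchange improves a lightest tree containing $F$ under the shifted weights. Conversely, if $T\supseteq F$ is minimum for the shifted weights, then a tree omitting $j\ge1$ edges of $F$ is heavier than $T$ under $x$ by at least $j\delta$. Shifting both $w$ and $x$ preserves costs and capacities. Hence the algorithm of Li et al. (2019) handles every margin for the sum objective.

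## 3 Margins attainable in quasi-linear time

In this section, we bound the best margin at a fixed budget from both sides. We then apply binary search to the budget, as Dong et al. (2023) do.

### 3.1 Decision version

Fix $R$, and let $K_t=\{e\in E\setminus F:b(e)<t\}$. Call $t\in\mathbb R\cup\{+\infty\}$ *safe* if no cycle of $F\cup K_t$ contains an edge of $F$. Every $t\le\min_e w(e)$ is safe, and every number below a safe number is safe. Define

$$r_0=\max\{a(F),\beta(a)\},\qquad r_1=\max\{t:t\text{ is safe}\}.$$

Here $r_0$ is a value of $a$, possibly $-\infty$. Because the inequality defining $K_t$ is strict, the maximum $r_1$ exists and is a value of $b$ or $+\infty$.

Let $M$ be the forest produced by Kruskal's algorithm on $(V,K_{r_1})$ with weights $b$. Since $r_1$ is safe, $M\cup F$ is a forest. Thus $|M|\le n-1-|F|$.

**Theorem 1**

1. *If an $R$-admissible vector has margin at least $\delta>0$, then $r_1-r_0\ge\delta$.*
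2. *Let $r,t$ be real numbers with $r_0\le r<t\le r_1$, such that no edge $e\in M$ has $r<b(e)<t$. Then an $R$-admissible vector of margin at least $t-r$ can be found in $O(m\log m)$ time.*

**Proof** (1) Take $r$ and $T$ from Lemma 2. Then $r\ge r_0$. The set $K_{r+\delta}$ contains no rival of $T$. Hence each $f\in F$ is the only edge of $F\cup K_{r+\delta}$ in its fundamental cut, and lies on no cycle of that set. Thus $r+\delta\le r_1$.

(2) Let $M'=\{e\in M:b(e)<t\}$. By assumption, $a(e)\le b(e)\le r$ on $M'$. Since $r\ge r_0$, the edges with $a(e)\le r$ contain $F$ and connect $V$. We can therefore extend the forest $M'\cup F$ to a spanning tree $T$ with $a(T)\le r$.

Let $e\notin T$ satisfy $b(e)<t$. Then $e\in K_{r_1}$, and Kruskal's rule shows that its ends are joined by a path in $M'$. This path lies in $T\setminus F$, so $e$ is not a rival. Hence (1) holds with $\delta=t-r$, and (2) gives the vector. The running time is dominated by Kruskal's algorithm. □

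### 3.2 Algorithm

As $R$ increases, $a$ cannot increase and $b$ cannot decrease. Thus $r_1-r_0$ is nondecreasing in $R$.

**Algorithm 1** PIMMST with a margin

*Require:* An instance $(G,F,w,c,l,u)$ and $\delta>0$.

*Ensure:* A weight vector, or "infeasible".

1. By binary search, find the least $R\in\{0\}\cup\{c(e):e\in E\}$ with $r_1-r_0\ge\delta$. If there is none, return "infeasible".
2. Compute $r_0$, $r_1$ and $M$ for this $R$.
3. Cut the interval $(r_0,r_1)$ at the values $b(e)$, $e\in M$.
4. If some piece is unbounded, let $(r,t)$ be a subinterval of it of length $\delta$. Otherwise, let $(r,t)$ be a longest piece.
5. Return the vector of Theorem 1(2).

**Theorem 2** *Algorithm 1 runs in $O(m\log m)$ time. If the instance is feasible with optimal cost $R^*$, the algorithm returns an $R^*$-admissible vector $x$ with the following properties.*

1. *$\mu(x)\ge\delta/(n-|F|)$.*
2. *If the instance is uncapacitated and has $q\ge2$ distinct weights, then $\mu(x)\ge\delta/(q-1)$.*
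3. *If any two distinct finite numbers among the values of $w$, $w-l$ and $w+u$ differ by at least $\delta$, then $x$ is optimal. In particular, $x$ is optimal for integer data and $\delta=1$.*

**Proof** The test in Line 1 succeeds exactly when $r_0=-\infty$ or $r_0+\delta$ is safe. It takes $O(m)$ time by Camerini's algorithm and a search for bridges. In Line 2, we find $r_1$ by binary search over the values of $b$ and $+\infty$. The total time is therefore $O(m\log m)$.

Theorem 1(1) gives $R\le R^*$. If some piece is unbounded, then $\mu(x)\ge\delta$ and all claims follow. Otherwise, there are at most $|M|+1\le n-|F|$ pieces of total length at least $\delta$, which proves (1). Their endpoints are finite values of $a$ or $b$. Without capacities these are original weights, so there are at most $q-1$ pieces, which proves (2). Under the assumption of (3), every piece has length at least $\delta$. □

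**Remark 2** By (1), the algorithm is exact for every $\delta>0$ when $F$ is a spanning tree. It also finds, for real data, a cheapest vector under which *every* min–max spanning tree contains $F$, that is, one with $\mu(x)>0$. For this, use the test $r_1>r_0$ in Line 1. This test holds exactly when no cycle of $F\cup\{e\notin F:b(e)\le r_0\}$ contains an edge of $F$.

## 4 Lower bounds

In this section, we first prove hardness for a problem without weights, in two dual forms. We then derive the lower bounds from these forms.

### 4.1 Separating trees in plane graphs

Let $A,B$ be disjoint edge sets. A spanning tree $T$ is *$(A,B)$-separating* if $A\subseteq T$, $B\cap T=\emptyset$, and $T-f+z$ is not a spanning tree for any $f\in A$ and $z\in B$.

We use the following result of Pilz (2019, Theorem 2). Satisfiability is NP-complete for formulas $\varphi$ with at most three literals per clause that are given with a cycle through all variables and clauses whose union with the incidence graph is planar. Throughout this section, $\varphi$ is such a formula.

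**Lemma 3** *From $\varphi$ one can construct in polynomial time a connected plane graph $H$ without loops or bridges, a nonempty matching $A$ and an edge $z\notin A$, such that the following are equivalent:*

1. *$\varphi$ is satisfiable;*
2. *$H$ has an $(A,\{z\})$-separating tree;*
3. *the plane dual $H^*$ has a $(\{z\},A)$-separating tree.*

**Proof** Place the variables and clauses on a horizontal line in the order of the given cycle. The incidence edges can be drawn as noncrossing arcs, above or below the line according to their side of the cycle. Enlarge the $i$th vertex to a box between terminals $v_{i-1}$ and $v_i$ on the line, for $i=1,\dots,N$. Let the arcs meet the top and bottom sides of the boxes at distinct horizontal positions.

*Tracks.* In box $i$, draw curves from $v_{i-1}$ to $v_i$ that run from left to right. We call them tracks. A variable has one track for each truth value, and a clause has one for each literal.

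An arc represents an occurrence of a literal $\lambda$ in a clause. Associate with it two tracks: the track $\lambda$ of that clause, and the variable's track that makes $\lambda$ false. Route the tracks so that, wherever an arc meets a box, its associated track is the one nearest to that side. A box has at most three tracks, so this needs at most two crossings per arc end, each between two tracks. Extend each arc to its two tracks, create a vertex at each end, and put the arc in $A$.

*Crossings.* Make each crossing a vertex. Close to it, subdivide each of its four branches by two new vertices, called guards. In each of the four corners between consecutive branches, join a guard of one branch to a guard of the other, using every guard once. Put these four edges in $A$. Each corner contains one new edge, so the drawing remains plane.

Let $D$ be the connected graph formed by the tracks. The graph $H$ consists of $D$, the matching $A$, and an edge $z=v_0v_N$ drawn above everything else. Each edge of $D+z$ lies on a cycle formed by $z$ and one track per box. Each edge of $A$ joins two vertices of $D$. Thus $H$ has no bridges.

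Call a $v_0$–$v_N$ path in $D$ *clean* if it contains at most one end of each edge of $A$. Guards have degree two in $D$, so a path through a crossing contains both guards on each branch that it uses. A clean path therefore goes straight through every crossing. Since the inner terminals are cut vertices of $D$, it consists of one track from each box.

Conversely, a path formed by one track from each box contains no two guards joined in $A$. It is clean exactly when each chosen literal is true under the chosen truth values. Hence a clean path exists if and only if $\varphi$ is satisfiable.

Suppose that $P$ is clean. Every edge of the matching $A$ has an end outside $P$, so $P\cup A$ is a forest. Extend it to a spanning tree $T$ of $H-z$. The fundamental cycle of $z$ is $P+z$, which contains no edge of $A$. Thus $T$ is $(A,\{z\})$-separating.

Conversely, let $T$ be $(A,\{z\})$-separating. Its $v_0$–$v_N$ path contains no edge of $A$, so it lies in $D$. The path is clean because $T$ contains $A$ and has no cycle. This proves that (1) and (2) are equivalent.

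Finally, identify the edges of $H$ with those of $H^*$. The spanning trees of $H^*$ are the complements $\overline T$ of the spanning trees $T$ of $H$. The complement of $T-f+z$ is $\overline T-z+f$. Hence (2) and (3) are equivalent. □

To remove parallel edges and high degrees, we use the *expansion* $G'$ of a loopless plane graph $G$. Replace each vertex of degree $d$ by a path on $d$ vertices, and attach one original edge to each of them in cyclic order. The graph $G'$ is simple and planar, has maximum degree at most three, and has $2|E(G)|$ vertices. Let $S$ be the set of new edges.

**Lemma 4** *Let $x'$ be a weight vector on $G'$ with $x'(S)\le x'(F)$, and let $x$ be its restriction to $G$. For every $\delta>0$, we have $\mu(x')\ge\delta$ if and only if $\mu(x)\ge\delta$.*

**Proof** If $T$ is a spanning tree of $G$, then $T\cup S$ is one of $G'$. If $T'$ is a spanning tree of $G'$, then $T'\setminus S$ contains one of $G$, which can be chosen to contain $F$ whenever $T'$ does.

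Consequently, the lightest trees containing $F$ have the same weight $r\ge x(F)$ in both graphs. Let $\gamma$ and $\gamma'$ be the least weights of trees not containing $F$ in $G$ and $G'$. The same correspondence gives $\gamma\le\gamma'\le\max\{\gamma,r\}$. If either of them exceeds $r$, they are equal. □

### 4.2 Partial solutions with one edge

We now combine copies of $H^*$ at different weight levels. Whatever the weight of the optimal tree, a margin above 1 will solve one of the copies.

**Lemma 5** *Given $\varphi$ and an integer $L\ge1$, one can construct, in time polynomial in $|\varphi|$ and $L$, a simple planar graph of maximum degree three with at most $4L|E(H)|$ vertices, a forest $F=\{f\}$, and weights $w$ with value set $\{0,1,\dots,L+1\}$. Its edges are divided into cheap and expensive edges, with $f$ expensive, so that the following hold.*

1. *If $\varphi$ is satisfiable, one can raise a set of cheap edges from $0$ to $L+1$ so that some spanning tree containing $f$ has weight $0$ and every spanning tree omitting $f$ has weight $L+1$.*
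2. *If $\varphi$ is unsatisfiable, every real vector $x$ that agrees with $w$ on the expensive edges has $\mu(x)\le1$.*

**Proof** Rename the edge $z$ of $H^*$ as $f$. Since $H$ has no bridges, $H^*$ has no loops. Take $L$ copies of $H^*-f$ and identify the copies of each end of $f$. Join these two vertices by $f$ and by a parallel edge $g$. The resulting graph $G_L$ is planar, because the ends of $f$ lie on a common face of $H^*-f$. Let $A_j$ be the copy of $A$ in the $j$th copy, and set

$$w(f)=0,\qquad w(g)=L+1,\qquad w(e)=j\quad(e\in A_j).$$

These edges are expensive. All other edges of $G_L$ are cheap and have weight $0$. The required graph is the expansion of $G_L$, in which the new edges are expensive and have weight $0$. It has $2(L(|E(H)|-1)+2)\le4L|E(H)|$ vertices. By Lemma 4, and because adding the new edges preserves a tree weight of $0$, it suffices to prove both claims in $G_L$.

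(1) Take a $(\{f\},A)$-separating tree of $H^*$. Its $L$ copies, sharing $f$, form a spanning tree $T$ of $G_L$ of weight $0$. Every rival of $T$ is either $g$ or a cheap edge. Raise all cheap edges outside $T$ to $L+1$. Every tree omitting $f$ contains a rival and now has weight $L+1$.

(2) Suppose that $\mu=\mu(x)>1$. Let $T$ be a lightest tree containing $f$, and put $r=x(T)\ge0$. Since $g$ is a rival, Lemma 1 gives $L+1\ge r+\mu$, and so $r<L$. The integer $j=\lfloor r\rfloor+1$ therefore belongs to $\{1,\dots,L\}$ and satisfies

$$r<j<r+\mu.$$

The first inequality shows that no edge of $A_j$ lies in $T$. By Lemma 1, the second shows that no edge of $A_j$ is a rival.

Let $T_j$ consist of $f$ and the edges of $T$ in copy $j$. The path in $T$ from a vertex of that copy to the nearer end of $f$ stays inside the copy. Hence $T_j$ is a spanning tree of $H^*$, and its paths are paths of $T$. It is thus $(\{f\},A)$-separating, and $\varphi$ is satisfiable by Lemma 3. □

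**Theorem 3** *Consider uncapacitated instances with $|F|=1$, integer weights and two distinct costs, on simple planar graphs of maximum degree three. Let $R^*$ be the optimal cost of margin $\delta$. Unless P = NP, neither of the following tasks can be performed in polynomial time.*

1. *For a fixed integer $\delta\ge2$ and weights with value set $\{0,\dots,\delta\}$, find a vector of cost at most $2^nR^*$ and margin greater than $1$.*
2. *For a fixed $0<\varepsilon<1$ and an integer $\delta$ given in the input, find a vector of cost at most $2^nR^*$ and margin at least $\delta/n^{1-\varepsilon}$.*

*In particular, $\delta$-PIMMST is NP-hard for every fixed integer $\delta\ge2$, and the guarantee $\delta/(q-1)$ of Theorem 2 is best possible for every $q\ge3$ unless P = NP.*

**Proof** Apply Lemma 5 with $\delta=L+1$. Give cost $1$ to the cheap edges and cost $2^n+1$ to the expensive edges.

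If $\varphi$ is satisfiable, then $R^*\le1$. An algorithm for task (1) must then return a vector of margin greater than $1$ that changes no expensive edge. If $\varphi$ is unsatisfiable, no such vector exists. Both properties of the output can be checked in polynomial time, which proves (1). These instances have $q=\delta+1$, so $\delta/(q-1)=1$.

For (2), let $h=|E(H)|$ and $L=(4h)^{\lceil1/\varepsilon\rceil}$. The construction has polynomial size, and

$$n^{1-\varepsilon}\le4h\,L^{1-\varepsilon}\le L<\delta.$$

The required margin exceeds $1$, so the same argument applies. □

Scaling the weights for $L=1$ proves NP-hardness for every fixed rational $\delta>0$ when rational weights are allowed. With capacities, even feasibility is NP-hard, since we can set $l=u=0$ on the expensive edges.

**Corollary 1** *On the same graphs and with $|F|=1$, the least cost of margin $2$ is NP-hard to approximate within a factor $2^n$ under the weighted sum Hamming distance and under every weighted $l_p$-norm, $1\le p\le\infty$.*

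**Proof** Here the $l_p$-cost is the $l_p$-norm of $(c(e)|x(e)-w(e)|)_{e\in E}$. Take $L=1$, with cost $1$ on cheap edges and cost $C=4m2^n+1$ on expensive edges. If $\varphi$ is satisfiable, the optimal cost is at most $2m$.

Otherwise, let $\mu(x)\ge2$. Resetting the expensive edges to $w$ reduces the margin to at most $1$. Hence some expensive edge was changed by at least $1/2$, and $x$ costs at least $C/2>2m2^n$. □

### 4.3 Instances with distinct weights

The instances above have many equal weights. Using $H$ in place of $H^*$ removes these ties, at the price of a larger forest.

**Theorem 4** *Uncapacitated $2$-PIMMST is NP-hard on simple planar graphs of maximum degree three with pairwise distinct integer weights.*

**Proof** Take $H$ from Lemma 3 and let $F=A$. Choose $f_0\in A$, add an edge $g$ parallel to it, and form the expansion. Set

$$w(f_0)=0,\qquad w(z)=1,\qquad w(g)=2,$$

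and give all other edges distinct negative integer weights. The edges of the track graph $D$ cost $1$, and all others cost $2$. We claim that the optimal cost is at most $1$ exactly when $\varphi$ is satisfiable. Lemma 4 applies to every vector of cost at most $1$, so we work in $H+g$.

If $\varphi$ is satisfiable, take an $(A,\{z\})$-separating tree $T$ of $H$ and raise the edges of $D$ outside $T$ to $2$. Then $T$ has weight $0$ and all its rivals have weight $2$. The margin is at least $2$ by Lemma 1.

Conversely, let $x$ have cost at most $1$ and margin at least $2$. Let $T$ be a lightest tree containing $A$. Since $f_0\in T$ and $g$ is a rival, Lemma 1 gives $x(T)=0$. The edge $z$ has weight $1$, so it is neither in $T$ nor a rival. Thus $T$ is an $(A,\{z\})$-separating tree of $H$. □

### 4.4 Partial inverse max+sum spanning tree problem

In the max+sum problem, each edge has a weight $w(e)$ and a sum-cost $s(e)$, and a tree has value

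$$\Phi(T)=\max_{e\in T}w(e)+\sum_{e\in T}s(e).$$

Its partial inverse problem asks that $F$ lie in *some* optimal tree, with no margin. An edge counts as changed if either of its two numbers is changed. When $s\equiv0$ and only $w$ may change, this is PIMMST. One nonzero sum-cost already makes the problem hard.

**Theorem 5** *The uncapacitated partial inverse max+sum spanning tree problem under the weighted bottleneck Hamming distance is NP-hard to approximate within a factor $2^n$. This holds whether $w$, $s$ or both may be changed, even if the graph is simple and planar with maximum degree three, $F=\{f\}$, and $s$ is initially zero outside $f$.*

**Proof** Use Lemma 5 with $L=1$ and the costs of Theorem 3. Put $s(f)=2$ and $s=0$ elsewhere. It suffices to show that $f$ can be put in an optimal tree by changing only cheap edges exactly when $\varphi$ is satisfiable.

Suppose that $\varphi$ is satisfiable. Let $Y$ be the set of raised edges and $T$ the tree of weight $0$ in Lemma 5(1). Every tree omitting $f$ contains $g$ or an edge of $Y$. Raise either $w$ or $s$ from $0$ to $2$ on all of $Y$. In both cases every spanning tree has value at least $2$, while $\Phi(T)=2$.

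Conversely, suppose that a tree $T\ni f$ is optimal after arbitrary changes to both numbers on the cheap edges. Let $r$ be its new maximum weight. If $e$ is an expensive rival, then

$$0\le\Phi(T-f+e)-\Phi(T)\le\max\{r,w(e)\}-r-2,$$

so $w(e)\ge r+2$. Define $x=w$ on the expensive edges, $x=r$ on the cheap edges of $T$, and $x=r+2$ on the other cheap edges. Then $x(T)\le r$, and Lemma 1 gives $\mu(x)\ge2$. By Lemma 5(2), $\varphi$ is satisfiable. □

## 5 A fixed-parameter algorithm

Let $\kappa$ be the largest number of edges whose original weights lie in one open interval of length $\delta$. Theorem 3 gives hardness for $|F|=1$, and Theorem 4 gives hardness for $\kappa=2$. The uncapacitated case $\kappa=1$ is solved by Theorem 2(3). We now show that bounding both parameters makes the problem tractable.

We use a theorem of Robertson and Seymour (1995). Given a graph and disjoint nonempty vertex sets $Z_1,\dots,Z_p$ with at most $k$ vertices in total, one can decide whether there are vertex-disjoint connected subgraphs, the $i$th containing $Z_i$, in time $O(n^3)$ multiplied by a function of $k$.

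**Theorem 6** *For $\delta>0$, the problem $\delta$-PIMMST, with or without capacities, is fixed-parameter tractable in $|F|+\kappa$.*

**Proof** If $(r,T)$ satisfies (1), we may replace $r$ by $a(T)$ when $a(T)$ is finite, and by $\min_e w(e)-\delta$ otherwise. By Lemma 2, it therefore suffices to examine $O(m^2)$ pairs $(R,r)$. For one pair, put

$$U=\{e:a(e)\le r\},\qquad K=\{e\notin F:b(e)<r+\delta\}.$$

We must find a spanning tree $T$ such that

$$F\subseteq T\subseteq U\quad\text{and no edge of }K\text{ is a rival of }T.\tag{3}$$

We may assume that $U$ contains $F$ and connects $V$, since otherwise there is no such tree. Every edge of $B=K\setminus U$ satisfies $r<a(e)\le w(e)\le b(e)<r+\delta$. Thus $|B|\le\kappa$.

Obtain $Q$ from $(V,U\setminus F)$ by contracting $K\cap U$. Call the images of the ends of the edges in $F\cup B$ terminals. There are at most $2(|F|+\kappa)$ of them. A partition of the terminals is *good* if each edge of $B$ has both ends in one class and $F$, regarded as a multigraph on the classes, is a forest. We claim that (3) has a solution exactly when the classes of some good partition lie in vertex-disjoint connected subgraphs of $Q$, one for each class.

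If $T$ satisfies (3), then no edge of $K$ joins different components of $T-F$. These components therefore give disjoint connected subgraphs of $Q$, and the partition that they induce on the terminals is good.

Conversely, take such subgraphs and undo the contraction. Together with the unused components of $(V,K\cap U)$, they partition $V$ into parts that are connected in $U\setminus F$. Each edge of $K$ lies within a part, and $F$ is a forest on the parts. Take a spanning tree of each part in $U\setminus F$, add $F$, and extend the resulting forest within $U$ to a spanning tree $T$. The path in $T$ between the ends of an edge of $K$ stays in one part and avoids $F$. Thus (3) holds.

We test every good partition by the theorem of Robertson and Seymour. The subgraphs themselves are found by deleting edges of $Q$ one at a time whenever the answer remains positive. Finally, (2) gives an optimal vector for the least successful $R$. □

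**Corollary 2** *Fix a rational $\delta>0$ and a minor-closed class of simple graphs. With rational data, $\delta$-PIMMST on this class is solvable in polynomial time if the class omits a planar graph, and is NP-hard otherwise.*

**Proof** Hardness follows from Theorem 3 by scaling. A minor-closed class that omits a planar graph has bounded treewidth (Robertson and Seymour, 1986). The existence of a tree satisfying (3) is expressible in monadic second-order logic with quantification over edge sets and labels $F,U,K$. Such properties are decidable in polynomial time on graphs of bounded treewidth (Courcelle, 1990). Deleting edges from $U$ while the answer remains positive produces $T$. □

## 6 Conclusion

We have determined how far the guarantee of PIMMST under the weighted bottleneck Hamming distance can be strengthened by a margin. For integer data, margin 1 can be obtained optimally in $O(m\log m)$ time, while margin 2 is NP-hard. Unless P = NP, the best fraction of a requested margin that can be guaranteed in polynomial time at optimal cost is exactly $1/(q-1)$ for uncapacitated instances with $q\ge3$ weights. In general it lies between $1/n$ and $1/n^{1-\varepsilon}$. The same construction shows that the partial inverse max+sum problem is NP-hard.

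Our reductions use two different modification costs. They leave open the complexity of the margin problem with one prescribed edge under the unweighted sum Hamming distance and the unweighted $l_1$-norm, both without capacities.
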